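# Graph cut with connectivity priors: hardness on pixel grids and a randomized approximation scheme for few seeds and local interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Vicente, Kolmogorov and Rother proved that minimizing a submodular segmentation energy is NP-hard under each of three connectivity constraints. Their theorem places no restriction on the graph that carries the energy or on the graph that defines connectivity, and it does not address approximation.

We show that all three problems remain strongly NP-hard when both graphs are the 8-connected pixel grid. We then consider *local* energies on arbitrary graphs, in which interacting nodes are adjacent in the connectivity graph. For these we give a randomized polynomial-time approximation scheme for connecting any fixed number of seeds. It extends to full connectivity if the unconstrained solution has a bounded number of components. To our knowledge, the best previous polynomial-time ratios for two seeds were $O(\sqrt n)$ in general and $O(\log n)$ in a special case. Locality cannot be dropped: with 8-neighbor interactions and 4-connectivity, the two-seed problem is at least as hard to approximate as Vertex Cover.

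## 1. Introduction

A binary segmentation energy with submodular pairwise terms can be minimized by one maxflow computation [3, 14]. The minimizer often loses thin parts of the object. Vicente, Kolmogorov and Rother [17] proposed to recover them by requiring that the foreground be connected, or that it connect pixels chosen by the user. Their main theorem says that the resulting problems are NP-hard. Their heuristic, DijkstraGC, is proved optimal only in special cases, such as two seeds with no pairwise terms.

This leaves two questions. Does hardness persist on a pixel grid with a single notion of neighborhood? And how close to the optimum can a polynomial-time algorithm get?

**Our approach** We answer the first question by a reduction from Max-Cut to the 8-connected grid. For the second, we show that a randomized algorithm achieves any ratio $1+\varepsilon$ when the energy is local and the number of seeds is fixed. The running time is polynomial for each fixed $\varepsilon$. By our hardness result, it cannot also be polynomial in $1/\varepsilon$ unless NP = RP.

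The difficulty is that different parts of a path can share the cost of one boundary. We detect this sharing with flows. A connected set is grown by repeatedly attaching part of a random path of its own maximum flow. With inverse polynomial probability, the process stays inside the unknown optimal segmentation until the cost of the set is matched by boundary that it can reach cheaply. Chaining such sets gives ratio $2+\varepsilon$ for two seeds. Merging and regrowing them a constant number of times removes the factor 2.

**Related work** Zeng et al. [18] proved NP-hardness of a global topological constraint on planar grids. As noted in [17], their argument covers connectivity of the whole foreground.

The two-seed problem for local energies contains the three-terminal connectivity-preserving minimum edge cut problem of Duan and Xu [8]. That is the case of symmetric pairwise terms and unary terms that all favor the background. Duan [6] recently gave an $O(\log n)$-approximation for it, which our randomized scheme improves to $1+\varepsilon$. For a directed variant, Duan [7] obtained $O(\sqrt n)$ by the method of Goemans et al. [10], and that argument applies to general two-seed instances. Exact algorithms are known for planar cut problems without unary terms [1, 8], and for a single enclosing curve in the plane with nonnegative penalties [2].

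Our analysis uses the greedy selection from Vitali's covering lemma. Improving such a covering by using many scales is an idea from ergodic theory [12, 16].

## 2. Problem formulation

We follow the model of [17]. Two undirected graphs $(\mathcal V,\mathcal E)$ and $(\mathcal V,\mathcal F)$ on $n$ nodes are given, together with the energy

$$E(\boldsymbol x)=\sum_{p\in\mathcal V}E_p(x_p)+\sum_{(p,q)\in\mathcal E}E_{pq}(x_p,x_q),\qquad x_p\in\{0,1\}. \tag{1}$$

Its values are rational, and $E_{pq}(0,0)+E_{pq}(1,1)\le E_{pq}(0,1)+E_{pq}(1,0)$. We identify $\boldsymbol x$ with its foreground $Y=\{p:x_p=1\}$ and write $E(Y)$. A *Potts term* has the form $c_{pq}|x_p-x_q|$ with $c_{pq}\ge0$.

Connectivity always refers to $\mathcal F$. Two sets *touch* if they intersect or are joined by an edge of $\mathcal F$. The energy is *local* if $\mathcal E\subseteq\mathcal F$. The three constraints of [17] are as follows.

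**C0** *$Y$ is nonempty and connected.*

**C1** *$Y$ contains a path between given nodes $s$ and $t$.*

**C2** *Given sets $\mathcal Q_p\subseteq\mathcal V$, some path from $s$ to $t$ has $\mathcal Q_p\subseteq Y$ for all its nodes $p$.*

Minimizing (1) under these constraints gives problems **P0**, **P1** and **P2**. Taking $\mathcal Q_p=\{p\}$ turns **P2** into **P1**. We also allow a set $T$ of *seeds* in **P1**. In that case $Y$ must *connect* $T$, meaning that one component of $Y$ contains $T$. We assume that a feasible $Y$ exists.

Theorem 1 of [17] states that **P0**, **P1** and **P2** are NP-hard. Our first result strengthens this statement.

**Theorem 1.** *Problems **P0**, **P1** and **P2** are NP-hard when $\mathcal E=\mathcal F$ is the 8-connected 2D grid. This holds even if all pairwise terms are Potts terms, all coefficients are polynomially bounded integers, and the unique unconstrained minimizer consists of the two pixels $s,t$.*

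Adding a constant to $E$ changes approximation ratios, so we measure energy from the graph cut value

$$E_T=\min\{E(Y):T\subseteq Y\}.$$

Let OPT denote the constrained optimum. Our main result is the following.

**Theorem 2.** *Fix $k\ge2$ and $0<\varepsilon\le1$. For local energies on arbitrary graphs there are randomized polynomial-time algorithms that always return a feasible $Y$ and have the following guarantees with probability at least $1/2$.*

*(a) For **P1** with at most $k$ seeds,*
$$E(Y)-E_T\le(1+\varepsilon)(\mathrm{OPT}-E_T).$$

*(b) For **P0**, given an unconstrained minimizer with at most $k$ components,*
$$E(Y)-E_\varnothing\le(1+\varepsilon)(\mathrm{OPT}-E_\varnothing).$$

If $E\ge0$, these bounds imply $E(Y)\le(1+\varepsilon)\mathrm{OPT}$. Repetition makes the failure probability exponentially small.

Locality holds whenever one neighborhood system is used for both graphs, in any dimension. It fails for the combination used in most experiments of [17], and there no such scheme exists unless NP = RP.

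**Theorem 3.** *Let $\mathcal E$ be the 8-connected and $\mathcal F$ the 4-connected 2D grid. A polynomial-time $\alpha$-approximation for **P1** with two seeds gives one for Vertex Cover. This holds even for nonnegative unary terms and Potts terms with $E_T=0$.*

Vertex Cover is NP-hard to approximate within $1.36$ [4], and a recent preprint [15] extends this to every constant below 2.

We prove Theorem 2 in section 3, and Theorems 1 and 3 in section 4.

## 3. Algorithms

Throughout this section the energy is local and $\eta=1/\lceil22k/\varepsilon\rceil\le1/44$.

### 3.1. Reduction to flows

The standard construction [14] gives a network on $\mathcal V$, a source $\sigma$ and a sink $\tau$, in which the cut with source side $Y\cup\{\sigma\}$ has capacity $E(Y)$ plus a constant. Arcs within $\mathcal V$ join only neighbors in $\mathcal E$.

Add infinite arcs from $\sigma$ to the seeds, compute a maximum flow, and pass to the residual network. Let $f(Y)$ be the capacity of the residual arcs from $Y$ to $(\mathcal V\setminus Y)\cup\{\tau\}$. Let $b_p$ be the residual capacity from $\sigma$ to $p$. For $Y\supseteq T$,

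$$E(Y)-E_T=f(Y)+\sum_{p\notin Y}b_p .$$

Both terms vanish at a set $Y_0$ attaining $E_T$. The function $f$ is nonnegative and submodular, so for $Y\supseteq T$,

$$E(Y\cup Y_0)-E_T=f(Y\cup Y_0)\le f(Y)\le E(Y)-E_T. \tag{2}$$

It therefore suffices to approximate

$$M=\min\{f(Y):Y\text{ connects }T\}=\mathrm{OPT}-E_T$$

and add $Y_0$ to the answer. From now on $\sigma$ is deleted.

As in [7, 17], we assign to a set $S$ the cost of its best completion. We call this its *weight*:

$$g(S)=\min\{f(Y):S\subseteq Y\subseteq\mathcal V\}.$$

It equals the maximum flow from $S$ to $\tau$. The function $g$ is nonnegative and monotone. It is submodular, as one sees by taking the union and intersection of two minimizers, and hence subadditive. In particular, if $B_1,\dots,B_d$ all contain $O$, then

$$g(B_1\cup\dots\cup B_d)\le g(O)+\sum_{i=1}^d\bigl(g(B_i)-g(O)\bigr). \tag{3}$$

**Bounding the range of weights** Let $\theta\ge0$ be the least number such that $\{p:g(\{p\})\le\theta\}$ connects $T$. Monotonicity and subadditivity give $\theta\le M\le n\theta$. If $\theta=0$, the best completion of this set is optimal. This covers the case of one seed.

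Otherwise, add capacity $\eta\theta/n$ from every node to $\tau$. No value of $f$ decreases, and $M$ grows by a factor of at most $1+\eta$. Below, $f$, $g$ and $M$ refer to this modified network.

For the analysis, fix a set $X$ that connects $T$ and has $f(X)=M$. Every nonempty $S\subseteq X$ satisfies

$$\eta\theta/n\le g(S)\le2n\theta. \tag{4}$$

### 3.2. Growing sets along flow paths

For each nonempty connected set $O$, fix by a deterministic rule a maximum flow from $O$ to $\tau$ and a decomposition into $O(n^2)$ simple paths. Each path starts in $O$, and their values sum to $g(O)$.

A *prefix* of $O$ is the node set $P$ of an initial part of one of these paths, not including $\tau$. By locality, both $P$ and $O\cup P$ are connected. The prefix is *light* if

$$g(O\cup P)\le(1+\eta)g(O),$$

and *heavy* otherwise. The algorithm is given in Fig. 1, with parameters

$$h=\lfloor\log_{1+\eta}(2n^2/\eta)\rfloor,\qquad r=\eta^{-4}+2,\qquad N=\eta^{-h}(2n+r).$$

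> **Grow**$(A)$: set $O:=A$ and repeat $h$ times:
> - draw a flow path of $O$ with probability proportional to its value;
> - if it has a heavy prefix, add its shortest heavy prefix to $O$; otherwise stop.
>
> **initialize:** $\mathcal C_0:=\{\{p\}:p\in\mathcal V\}$
>
> **for** $j=1,\dots,r$:
> - run Grow$(A)$ independently $N$ times for each $A\in\mathcal C_{j-1}$;
> - let $\mathcal O_j$ consist of all sets visited, including the starting sets;
> - let $\mathcal P_j$ consist of all prefixes of members of $\mathcal O_j$;
> - let $\mathcal C_j$ consist of all connected unions of at most $k+2$ members of $\mathcal O_j\cup\mathcal P_j$.
>
> **finish:**
> - find a tree of minimum node weight containing the seeds in the contact graph of $\mathcal C_r$;
> - return the best completion of the union $S$ of the sets on this tree.

Figure 1. **The approximation scheme.**

The *contact graph* of a family has a node of weight $g(A)$ for each member $A$, and a node of weight zero for each seed. Members are adjacent if they touch. A seed is adjacent to the members that contain it.

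Two invariants follow from the construction.

**I1** All members of $\mathcal O_j$, $\mathcal P_j$ and $\mathcal C_j$ are connected.

**I2** $\mathcal C_{j-1}\subseteq\mathcal O_j\subseteq\mathcal C_j$.

Since $\mathcal C_r$ contains all singletons, the tree exists. The set $S$ is connected and contains $T$, and $g(S)$ is at most the weight of the tree.

**Running time** For fixed $k$ and $\varepsilon$, the number $r$ is constant, $h=O(\log n)$, and $N$ is polynomial in $n$. Moreover,

$$|\mathcal C_j|\le\bigl(|\mathcal C_{j-1}|\cdot N(h+1)\cdot O(n^3)\bigr)^{k+2}.$$

So all families have polynomial size. The last step is a node-weighted Steiner tree problem with at most $k$ terminals, which is polynomial (compare [5]). One can enumerate the at most $k-2$ branch nodes and the shape of the tree, and join them by shortest paths.

### 3.3. Stable sets and a constant ratio

Let $O\subseteq Y\subseteq X$, with $O$ connected. Every flow path of $O$ has a longest prefix contained in $Y$. Call $O$ *stable in $Y$* if the paths for which this prefix is light have total value at least $(1-\eta)g(O)$.

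**Lemma 4.** *With probability at least $1/2$ the following holds. For all $1\le j\le r$, all $A\in\mathcal C_{j-1}$ and all $Y$ with $A\subseteq Y\subseteq X$, some $O\in\mathcal O_j$ with $A\subseteq O\subseteq Y$ is stable in $Y$.*

*Proof.* Suppose the current set of a run lies in $Y$ and is not stable in $Y$. With probability greater than $\eta$, the path drawn has a heavy prefix inside $Y$. Its shortest heavy prefix then also lies in $Y$. So the next set lies in $Y$, and its weight is larger by a factor exceeding $1+\eta$.

By (4), there cannot be $h+1$ such steps in a row. Thus one run from $A$ visits a set that is stable in $Y$ with probability at least $\eta^h$.

Conditionally on the earlier levels, all $N$ runs fail with probability at most $e^{-(2n+r)}$. There are $r$ levels and at most $4^n$ pairs $(A,Y)$. The lemma follows since $r4^ne^{-(2n+r)}<1/2$. ∎

We assume from now on that this event holds. If $O$ is stable in $Y$, its *region* $R_Y(O)$ is the union of $O$ and all its light prefixes contained in $Y$. For $R\subseteq Y$, let $\mu_Y(R)$ be the capacity of the arcs that leave $Y$ from nodes of $R$. This function is additive, and $\mu_Y(Y)=f(Y)$.

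**Lemma 5.** *If $O$ is stable in $Y$, then $\mu_Y(R_Y(O))\ge(1-\eta)g(O)$.*

*Proof.* Consider a flow path whose longest prefix in $Y$ is light. It first leaves $Y$ by an arc whose tail is in $R_Y(O)$. These paths carry at least $(1-\eta)g(O)$, and together they respect the capacities. ∎

A *chain from $u$ to $v$* is a sequence of members of $\mathcal C_1$, all contained in $X$, such that the first contains $u$, the last contains $v$, and consecutive members touch. Its weight is the sum of the weights of its members.

**Lemma 6.** *If $S\subseteq X$ is connected and $u,v\in S$, there is a chain from $u$ to $v$ of weight at most*
$$\frac{2(1+2\eta)}{1-\eta}\,g(S)\le3g(S).$$

*Proof.* Choose $Y'\supseteq S$ with $f(Y')=g(S)$, and put $Y=Y'\cap X$. The set $Y'\cup X$ connects $T$, so $f(Y'\cup X)\ge f(X)$. Submodularity then gives $f(Y)\le g(S)$.

By Lemma 4, every node of $Y$ lies in a member of $\mathcal O_1$ that is stable in $Y$. Since $Y$ contains a path from $u$ to $v$, there is a sequence of regions $R_i=R_Y(O_i)$ of such members that leads from $u$ to $v$, with consecutive regions touching. Take one with the fewest regions. Nonconsecutive regions are then disjoint, so

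$$(1-\eta)\sum_i g(O_i)\le\sum_i\mu_Y(R_i)\le2f(Y).$$

In each $R_i$, mark two nodes that realize its contacts with the preceding and following regions, using $u$ and $v$ at the ends. Replace $R_i$ by the union of $O_i$ and at most two light prefixes in $Y$, chosen so that the union contains both marks. This set belongs to $\mathcal C_1$, and by (3) its weight is at most $(1+2\eta)g(O_i)$. ∎

For two seeds, a single level therefore gives ratio $2+O(\eta)$. The factor 2 comes from the overlap of consecutive regions. We next use the higher levels to pass to disjoint regions.

### 3.4. From a constant ratio to $1+\varepsilon$

Fix one seed, and choose a chain of minimum weight from it to each other seed. Call the members of these chains *atoms*, counted with multiplicity. Apply Lemma 6 to the component of $X$ that contains $T$. It shows that the atoms have total weight at most $3kM$.

Let $\mathcal S_j$ consist of the members of $\mathcal O_j$ that lie in $X$ and are stable in $X$. By **I2**, these families increase with $j$. Write $R(O)=R_X(O)$.

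**Choosing a level** For an atom $A$ and $2\le i\le r$, put

$$\rho_i(A)=\max\{g(K):K\in\mathcal S_i,\ A\subseteq K\}.$$

This is well defined by Lemma 4, and it is nondecreasing in $i$. Say that $A$ *jumps at $i$* if $\rho_{i+1}(A)>(1+\eta)\rho_i(A)$. Call the first $\eta^{-3}$ jumps of each atom *early*.

There are $\eta^{-4}$ levels in $\{2,\dots,r-1\}$. By averaging, we can fix one of them, $j$, such that

$$\text{the atoms with an early jump at }j\text{ have total weight at most }3k\eta M. \tag{5}$$

**Choosing disjoint regions** Scan $\mathcal S_j$ in order of nonincreasing weight. Select a set if its region is disjoint from the regions of all sets selected so far. Call the selected sets *centers*, and let $G$ be their total weight. By Lemma 5,

$$G\le M/(1-\eta). \tag{6}$$

Say that a center $O$ *blocks* $K\in\mathcal S_j$ if $g(O)\ge g(K)$ and $R(O)\cap R(K)\ne\varnothing$. Every $K\in\mathcal S_j$ is blocked by some center, possibly itself.

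Suppose $O$ blocks $K$. Join each of them to a common node of their regions, using at most one light prefix in $X$ for each. The union is a connected set $B(K,O)\in\mathcal C_j$ with

$$K\cup O\subseteq B(K,O)\subseteq X,\qquad g(B(K,O))\le(1+\eta)\bigl(g(K)+g(O)\bigr). \tag{7}$$

An atom is *near* $O$ if it is contained in some $K\in\mathcal S_j$ that $O$ blocks.

**Lemma 7.** *The atoms near a center $O$ have total weight at most $12k\,g(O)$.*

*Proof.* On one of the chosen chains, consider the first and last atoms near $O$. They lie in a connected set $S=B(K,O)\cup B(K',O)\subseteq X$, where $O$ blocks $K$ and $K'$. By (3) and (7),

$$g(S)\le(3+4\eta)g(O)\le4g(O).$$

Consider the part of the chain between these two atoms, inclusive. Choose nodes $u$ and $v$ in the two atoms that realize its contacts with the rest of the chain, or with the seeds at the ends. Lemma 6 gives a chain from $u$ to $v$ of weight at most $12g(O)$, which could replace this part. By minimality, the part itself weighs at most $12g(O)$. Now sum over the at most $k-1$ chains. ∎

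An *extension* of a center $O$ is a set $B\in\mathcal C_j$ with $O\subseteq B$ and $g(B)\le(1+3\eta)g(O)$. An atom is *absorbed* if it lies in an extension of some center.

**Lemma 8.** *The atoms that are not absorbed have total weight at most $3k\eta M+12k\eta G$.*

*Proof.* Let $A$ be such an atom. Let $K\in\mathcal S_j$ contain $A$, and let $O$ block $K$. The set $B(K,O)$ contains $A$, so it is not an extension of $O$. Hence

$$g(B(K,O))>(1+3\eta)g(O). \tag{8}$$

This has two consequences. First,

$$\eta\,g(O)<g(K)\le g(O). \tag{9}$$

Indeed, if $g(K)\le\eta g(O)$, then (7) gives $g(B(K,O))\le(1+\eta)^2g(O)$, contradicting (8).

Second, $A$ jumps at $j$. To see this, choose $K$ with $g(K)=\rho_j(A)$. By Lemma 4, $B(K,O)$ lies in a member of $\mathcal S_{j+1}$. By (8) and monotonicity, $\rho_{j+1}(A)>(1+3\eta)\rho_j(A)$.

If this jump is early, $A$ is counted in (5). Otherwise $A$ jumps at $\eta^{-3}$ or more levels $i<j$. At these levels, each value $\rho_i(A)$ exceeds the previous one by a factor greater than $1+\eta$.

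Each of these values is the weight of a member of $\mathcal S_j$ containing $A$. By (9), it lies in the interval $(\eta g(O),g(O)]$ for some center $O$ that $A$ is near. If one such interval contains $d$ of the values, then

$$1+(d-1)\eta\le(1+\eta)^{d-1}<1/\eta,$$

so $d\le\eta^{-2}$. Thus $A$ is near at least $1/\eta$ distinct centers. By Lemma 7 and double counting, the atoms with this property weigh at most $\eta\cdot12kG$ in total. ∎

**Proof of Theorem 2(a).** For each center $O$, let $Z(O)$ be the union of its extensions. Consider the family consisting of the sets $Z(O)$ and the unabsorbed atoms. Every atom lies in a member of this family, so its contact graph connects the seeds.

Take an inclusion-minimal tree containing the seeds in that graph. All its leaves are seeds, so all its degrees are at most $k$.

For each $Z(O)$ on the tree, mark one node per incident tree edge to realize that contact. Replace $Z(O)$ by a union of at most $k$ extensions of $O$ that cover the marks. This union is connected, so it belongs to $\mathcal C_{j+1}\subseteq\mathcal C_r$. By (3), its weight is at most $(1+3k\eta)g(O)$.

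All contacts of the tree are preserved. By Lemma 8 and (6), the tree found by the algorithm therefore weighs at most

$$(1+3k\eta)G+12k\eta G+3k\eta M\le\Bigl(\frac{1+15k\eta}{1-\eta}+3k\eta\Bigr)M\le(1+20k\eta)M.$$

Returning to the unmodified network costs another factor $1+\eta$, and

$$(1+20k\eta)(1+\eta)\le1+22k\eta\le1+\varepsilon.$$

Inequality (2) completes the proof. ∎

### 3.5. Connectivity of the whole foreground

**Proof of Theorem 2(b).** Normalize so that $E(\varnothing)=0$. By locality, $E$ is additive on sets that do not touch.

Let $X^*$ be optimal for **P0**. Split the given unconstrained minimizer into $U$, the union of its components that meet $X^*$, and the remainder $Z$. Let $T$ contain one node of $X^*$ from each component of $U$. If $U$ is empty, let $T$ be any single node of $X^*$.

There are polynomially many possibilities for $(U,T)$. For each feasible one, fix $Z$ to the background and apply part (a) on $\mathcal V\setminus Z$, obtaining $Y$. Keep the component $Y'$ of $Y\cup U$ that contains $T$. Return the best of these connected sets.

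Consider the correct choice of $(U,T)$. The set $X^*$ is feasible for this subproblem, and the subproblem's graph cut value is at least $E_\varnothing$. So with probability at least $1/2$,

$$E(Y)\le\mathrm{OPT}+\varepsilon(\mathrm{OPT}-E_\varnothing).$$

It remains to show that $E(Y')\le E(Y)$. For every $D\subseteq\mathcal V\setminus Z$,

$$E(D)+E(Z)\ge E(D\cup Z)\ge E(U\cup Z)=E(U)+E(Z).$$

Thus $U$ minimizes $E$ over subsets of $\mathcal V\setminus Z$. Submodularity now gives

$$E(Y\cup U)\le E(Y)+E(U)-E(Y\cap U)\le E(Y).$$

Each component of $U$ contains a seed, so $U\subseteq Y'$. The remainder $D=(Y\cup U)\setminus Y'$ touches neither $Y'$ nor $U$. Hence

$$E(Y\cup U)-E(Y')=E(D)=E(U\cup D)-E(U)\ge0.\qquad∎$$

## 4. Hardness on pixel grids

### 4.1. One neighborhood system

When $\mathcal E=\mathcal F$, any foreground structure that carries information across the image is also a possible shortcut from $s$ to $t$. Our construction makes every such route pay for a complete assignment.

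**Proof of Theorem 1.** We reduce from unweighted Max-Cut [9] on a graph with vertices $1,\dots,L$, where $L\ge2$.

For each edge $uv$, create two *tracks*. One requires $(a_u,a_v)=(0,1)$ and the other requires $(a_u,a_v)=(1,0)$. Add a track numbered 0 with no requirement, and let the tracks be numbered $0,\dots,m-1$. An assignment $a\in\{0,1\}^L$ satisfies exactly $1+\mathrm{cut}(a)$ tracks.

The grid has columns $0,\dots,5L+1$ and rows $0,\dots,2m-1$. Put $s=(0,1)$ and $t=(5L+1,1)$. For vertex $j$ and track $e$, set $c=5j-2$ and name the pixels as in Fig. 2.

| | $c-2$ | $c-1$ | $c$ | $c+1$ | $c+2$ |
|---|---|---|---|---|---|
| row $2e$ | $\omega_{j,0}$ | $\lambda_{e,j-1}$ | $\gamma_{e,j,0}$ | $\lambda_{e,j}$ | $\omega_{j,1}$ |
| row $2e+1$ | $\lambda_{e,j-1}$ | $\omega_{j,0}$ | $\gamma_{e,j,1}$ | $\omega_{j,1}$ | $\lambda_{e,j}$ |

Figure 2. **One tile, with switches $\omega$, links $\lambda$ and gates $\gamma$.**

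The pixels with a common name form an 8-connected group. Let $W=2mL^2+1$. On one pixel of each group, put a foreground cost of $W$ for a switch, $L-1$ for a link, and $-L$ for a gate. The negative costs sum to $-(W-1)$.

Impose the following rules, each with penalty $\Gamma=2(L+1)W$.

- Adjacent pixels of one group have equal labels.
- If $\gamma_{e,j,b}$ is foreground, so is an adjacent pixel (fixed in advance) of each of $\lambda_{e,j-1}$, $\lambda_{e,j}$ and $\omega_{j,b}$.
- The gate $\gamma_{e,j,b}$ is background if track $e$ requires $a_j\ne b$.
- Pixels $s$ and $t$ are foreground, and the other pixels of their columns are background.

An implication from $p$ to $q$ contributes

$$\Gamma x_p(1-x_q)=\tfrac\Gamma2\bigl(|x_p-x_q|+x_p-x_q\bigr).$$

So the energy consists of unary terms and Potts terms with polynomially bounded integer coefficients.

Breaking a rule gives energy above $LW$. Among labelings that obey the rules, $\{s,t\}$ has energy zero. Any other such labeling contains a switch, or contains a link and no gate, and so has positive energy. Thus $\{s,t\}$ is the unique unconstrained minimizer.

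Now take a labeling that connects $s$ to $t$ and has energy at most $LW$. A path from $s$ to $t$ meets every column $5j-2$, so for each $j$ some switch $\omega_{j,b}$ is foreground. More than $L$ switches would give energy above $LW$. Hence there is exactly one for each $j$, and these define an assignment $a$.

The foreground links and gates of a track split into maximal alternating runs. A run with $i$ gates has $i+1$ links, and costs

$$(i+1)(L-1)-iL=L-1-i.$$

This is negative only for $i=L$. In that case it equals $-1$, and $a$ satisfies the track. The energy is therefore at least $LW-1-\mathrm{cut}(a)$.

Conversely, given $a$, take $s$, $t$, the switches $\omega_{j,a_j}$, and the complete runs of all satisfied tracks. This set has energy $LW-1-\mathrm{cut}(a)$. It is connected, because track 0 joins $s$ to $t$ and every chosen run touches every chosen switch.

So the optimum of both **P0** and **P1** is $LW-1-\max_a\mathrm{cut}(a)$. Finally, **P2** contains **P1**. ∎

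The optimum here is a polynomially bounded integer. A version of Theorem 2 with running time polynomial in $1/\varepsilon$ would therefore imply NP = RP.

### 4.2. Two different neighborhood systems

We use the familiar series of two-way choices from labeled path problems [7, 11], and lay it out on the grid.

**Proof of Theorem 3.** Take a graph with vertices $1,\dots,L$ and edges $u_iv_i$ for $i=1,\dots,m$.

The *corridor* consists of the pixels $(4i,0)$ for $0\le i\le m$, together with $m$ rings. Ring $i$ is formed by the eight neighbors of $(4i-2,0)$, and its *doors* are the corners $(4i-1,\pm1)$. Put $s=(0,0)$ and $t=(4m,0)$.

For each vertex $u$, draw a horizontal *bus* in row $4u$ between columns $-4m-4$ and $4m+4$. For each $i$, draw two wires.

- The first steps diagonally from the upper door to $(4i,2)$, and then goes up to bus $u_i$.
- The second steps diagonally from the lower door to $(4i,-2)$. It goes down to $(4i,-4i)$, left to $(-4i,-4i)$, and up to bus $v_i$.

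The wires are pairwise disjoint. Where a wire crosses another vertex's bus at $(a,b)$, move the wire's pixel from $(a,b)$ to $(a+1,b)$, and move the bus's pixel from $(a+1,b)$ to $(a+1,b+1)$. Both remain 8-connected and become disjoint. Crossings have coordinates divisible by four, so these changes do not interfere with each other.

Each vertex now has an 8-connected group consisting of its bus, wires and doors. Give one pixel of each group foreground cost 1. In a rectangle containing the drawing, impose the following rules with penalty $L+1$.

- Adjacent pixels of one group have equal labels.
- Corridor pixels other than doors are foreground.
- Pixels outside the corridor and the groups are background.

Setting all groups to background shows that $E_T=0$.

No group pixel outside the corridor is 4-adjacent to it. So a labeling that obeys the rules connects $s$ to $t$ exactly when every ring has a foreground door. This says that the foreground groups form a vertex cover, and the energy is its size. A labeling that breaks a rule costs more than the cover consisting of all vertices.

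Thus the two optima agree, and every feasible segmentation yields a cover of size at most its energy. ∎

## 5. Conclusions and Future Work

For local energies and a fixed number of seeds, connected segmentation is strongly NP-hard but has a randomized polynomial-time approximation scheme.

Unless NP = RP, the restrictions in Theorem 2 cannot simply be removed. Theorem 3 shows this for locality. With unboundedly many seeds or components, the problems contain node-weighted Steiner tree, which is as hard to approximate as Set Cover [13]. Problem **P2** with arbitrary sets $\mathcal Q_p$ contains the minimum label path problem [11], even without pairwise terms.

The scheme is not practical, since our bound on the exponent of $n$ is exponential in a polynomial of $k/\varepsilon$. Natural next steps are to reduce this exponent, to remove the randomness, and to test whether a single level of growth improves DijkstraGC on real images.
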